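# A Cubic Sample Size Barrier for the Kernel Generalized Variance in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples the KernelICA-KGV estimator of Bach and Jordan needs in order to separate $m$ sources, when its kernel parameters are fixed and its contrast function is minimized exactly after whitening. For the recommended parameter values, we construct two fixed Gaussian mixtures with nonzero kurtosis on which the estimator fails. As $m$ grows through powers of two, with high probability every global minimizer misses a tenth of the sources, for any sample size between $m^2\log^4 m$ and $cm^3$. Conversely, $O(m^3\log m)$ samples suffice for all sources with a bounded log-Sobolev constant and kurtosis bounded away from zero. Other estimators are known to need only $O(m)$ samples on this class. For sufficiently small regularization, we also give sources whose first nonzero higher cumulant has any prescribed even order $d\ge4$, and for which the failure persists up to $cm^{d-1}$ samples.

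## 1 Introduction

In independent component analysis (ICA), one observes $N$ independent copies of

$$y=Ax,$$

where $A$ is an unknown invertible matrix and $x=(x_1,\dots,x_m)$ has independent components. Bach and Jordan (2001) proposed to whiten the data and then to choose the rotation that minimizes the *kernel generalized variance* (KGV) of the outputs. This was the most accurate method overall in their simulations, which involved up to 16 sources. They left its finite-sample behavior open.

The KGV is built from the bivariate distributions of the outputs, and it vanishes when the outputs are *pairwise* independent (see also Gretton et al., 2005). This is enough for identifiability: by a theorem of Comon (1994), an orthogonal mixture of non-Gaussian sources has pairwise independent components only if the mixing matrix is a signed permutation. To know how many samples are needed, however, one has to know how close to pairwise independence a wrong answer can be.

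Existing results do not settle this. Mahvari and Kramer (2024) prove a stable form of Comon's theorem, without a sharp dependence on $m$. Chen and Bickel (2005) prove $\sqrt N$-consistency of a related estimator for fixed $m$. For growing $m$, the benchmark is due to Auddy and Yuan (2023). Under moment bounds, with kurtoses bounded away from zero, they show that the optimal sample size is of order $m$, and that about $m^2$ samples suffice in polynomial time. They also show that the maximizer of the sample kurtosis fails when $N\ll m^2$.

In this paper we show that the KGV estimator needs more. All sources are assumed to have a bounded log-Sobolev constant, and the kernel parameters are held fixed as $m$ grows.

First, for kurtoses bounded away from zero, the population KGV is at least of order $1/m$ outside any fixed neighborhood of the signed permutations. This order is attained by a Hadamard matrix, acting on sources whose kurtoses have opposite signs (Theorem 1). Second, for the same class, $O(m^3\log m)$ samples suffice (Theorem 2). Third, with the parameters that Bach and Jordan recommend for large samples, the estimator can fail with $cm^3$ samples (Theorem 3). For those parameters, the worst-case sample size beyond which the estimator succeeds is therefore $m^3$, up to one logarithm. For small enough regularization, the same construction gives failure at $cm^{d-1}$ samples, using sources that first differ from the Gaussian at an even order $d$.

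A small population gap does not by itself make an estimator fail. The empirical KGV has a noise floor of order $m^2/N$, whose constant depends on the marginal distributions of the outputs. When $N\ll m^3$ this floor exceeds the gap $1/m$, so it is the floors that must be compared. For our sources the floor is lower at the Hadamard matrix than at any matrix that recovers most of the sources.

Section 2 sets up the notation, and Section 3 studies the population contrast. The upper and lower bounds are proved in Sections 4 and 5, and Section 6 discusses their scope. The longer calculations are in the appendices.

## 2 Background

We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm, and $P_N$ for sample averages. The Frobenius distance from $V$ to the signed permutation matrices is $\operatorname{dist}(V)$. Constants, including those in $\lesssim$, may depend on the parameters $L,\gamma,d,\sigma,\kappa_0$ below, but never on $m$ or $N$. "With high probability" means with probability tending to one as $m\to\infty$.

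### 2.1 Sources

Let $\mathcal P_L$ be the set of laws on $\mathbb R$ with mean zero and variance one that satisfy the log-Sobolev inequality $\operatorname{Ent}(f^2)\le 2L^2E(f')^2$. **All sources in this paper have laws in $\mathcal P_L$.**

We use the following standard facts (Ledoux, 2001). Products of such laws satisfy the same inequality. They therefore satisfy the Poincaré inequality $\operatorname{var}f\le L^2E|\nabla f|^2$, and also $P(f>Ef+t)\le e^{-t^2/2L^2}$ for 1-Lipschitz $f$. In particular, $u^Tx$ has a law in $\mathcal P_L$ for each unit vector $u$, and its moments are uniformly bounded. The set $\mathcal P_L$ is weakly compact, and the support of each of its members is an interval.

Let $\gamma_{r,k}$ be the $r$th cumulant of $x_k$. For even $d\ge4$, we call the sources *balanced of order $d$* if half have law $P_+$ and half have law $P_-$, where $P_\pm$ are symmetric, have vanishing cumulants of orders $3,\dots,d-1$, and have $d$th cumulants $\pm\gamma\neq0$. For balanced sources we take $m\ge 4$ to be a power of two. We then let $H$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$.

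### 2.2 Kernel generalized variance

Let $\hat\Sigma$ be the sample covariance of the sources. Whitening the data and rotating them produces outputs $Vx$, where

$$V=W\hat\Sigma^{-1/2},\qquad W\text{ orthogonal}.\tag{1}$$

Thus $A$ plays no role. We say that $V$ *recovers* source $k$ if $V_{ik}^2\ge3/4$ for some $i$.

Let $K_i$ be the centered Gram matrix of the $i$th output for the kernel $e^{-(x-y)^2/2\sigma^2}$, and let $R_i=K_i(K_i+N\kappa_0I)^{-1}$. The contrast function $\hat M(V)$ is $-\frac12\log\det$ of the block matrix with diagonal blocks $I$ and off-diagonal blocks $R_iR_j$ (Bach and Jordan, 2001, Eq. (12)). The estimator $\hat V$ is any global minimizer of $\hat M$ over (1). The values recommended for large samples are $\sigma=1/2$ and $\kappa_0=10^{-3}$.

As in Fukumizu et al. (2007), we work with covariance operators. Let $\mathcal F$ be the reproducing kernel Hilbert space and $\Phi$ the feature map. It has unit norm and bounded derivatives. For a matrix $V$ with rows $v_i$, let $\mathcal C(V)$ be the covariance operator of $U_V=(\Phi(v_i^Tx))_i$, with blocks $C_{ij}$. Define a block operator $B(V)$ by

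$$B_{ii}=0,\qquad B_{ij}=g(C_{ii})\,C_{ij}\,g(C_{jj}),\qquad g(\lambda)=\frac{\sqrt\lambda}{\lambda+\kappa_0}.$$

Hats denote empirical versions.

We can write $K_i=NY_i^*Y_i$ and $\hat C_{ij}=Y_iY_j^*$, with $Y_i:\mathbb R^N\to\mathcal F$. Polar decomposition of the $Y_i$ shows that $\hat B$ has the same nonzero eigenvalues $\lambda_l$ as the off-diagonal part of the block matrix above. These sum to zero, so

$$\hat M=\tfrac12\sum_l\big(\lambda_l-\log(1+\lambda_l)\big).$$

The population contrast $M$ is given by the same formula applied to $B$.

The eigenvalues of $B$ are at least $-(1+\kappa_0)^{-2}$. Hence, whenever $\|\mathcal C\|_{op}\lesssim1$,

$$M\asymp\|B\|^2,\qquad M=\big(\tfrac14+O(\|B\|)\big)\|B\|^2.\tag{2}$$

We also use a weaker measure of dependence:

$$\beta_{ij}=\|C_{ii}C_{ij}C_{jj}\|,\qquad F^2=\sum_{i\ne j}\beta_{ij}^2\lesssim\|B\|^2.\tag{3}$$

The inequality holds because $\lambda\lesssim g(\lambda)$ on $[0,1]$. Both (2) and (3) also hold with hats.

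For matrices $V,V'$ of operator norm at most 2, not necessarily square,

$$\|\mathcal C(V)\|_{op}\lesssim1,\qquad\|\mathcal C(V)-\mathcal C(V')\|\lesssim\|V-V'\|.\tag{4}$$

The first bound is the Poincaré inequality. The second follows from it and from the general inequality

$$\|\operatorname{cov}(X,U)\|^2\le\|\operatorname{cov}U\|_{op}\,E|X|^2.\tag{5}$$

Finally, let $\nu$ be the $N(0,\sigma^{-2})$ density, and let $\Delta_{ij}(s,t)$ be the joint characteristic function of outputs $i$ and $j$ minus the product of the marginal ones. By the Fourier representation of the kernel, $C_{ij}$ corresponds to $\Delta_{ij}$ under a linear isometry into $L^2(\nu\otimes\nu)$.

## 3 The population contrast

### 3.1 Two mixtures

Fix $d\ge4$ and an orthogonal matrix $W$. For $i\ne j$, the joint cumulants of outputs $i$ and $j$ are $c^{ij}_{pq}=\sum_k\gamma_{p+q,k}W_{ik}^pW_{jk}^q$. Define

$$\Gamma_{ij}=\sum_{\substack{p,q\ge1\\p+q\le d+1}}|c^{ij}_{pq}|,\qquad
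\ell_{ij}=\sum_k|W_{ik}W_{jk}|\big(|W_{ik}|+|W_{jk}|\big)^d,\qquad
\omega_{ij}=\sum_kW_{ik}^2W_{jk}^2.$$

All three are bounded, and $\ell_{ij}^2\lesssim\omega_{ij}$ by Cauchy–Schwarz. The following lemma, proved in Appendix A, compares kernels with cumulants uniformly in $m$.

**Lemma 1** *For every $\delta>0$ there is a constant $C(\delta)$ such that*

$$\text{(i) }\|C_{ij}\|\lesssim\Gamma_{ij}+\ell_{ij},\qquad
\text{(ii) }\Gamma_{ij}\le\delta\ell_{ij}+C(\delta)\beta_{ij},\qquad
\text{(iii) }|c^{ij}_{22}|\le\delta\omega_{ij}+C(\delta)\beta_{ij}.$$

For a given row $i$, put $p_k=W_{ik}^2$, $q_k=\gamma_{d,k}W_{ik}^{d-2}$ and $\bar q=\sum_kp_kq_k$. Since the rows of $W$ form an orthonormal basis,

$$\alpha_i^2:=\sum_{j\ne i}(c^{ij}_{d-1,1})^2=\sum_kp_k(q_k-\bar q)^2=\sum_{k<l}p_kp_l(q_k-q_l)^2,\tag{6}$$

$$\sum_{j\ne i}c^{ij}_{22}=\sum_k\gamma_{4,k}\,p_k(1-p_k),\qquad\sum_{j\ne i}\omega_{ij}=\sum_kp_k(1-p_k)\le1.\tag{7}$$

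### 3.2 The gap

**Theorem 1** *(a) If $|\gamma_{4,k}|\ge\gamma>0$ for all $k$, then for every orthogonal $W$,*

$$M(W)\gtrsim F(W)^2\gtrsim\min\{\operatorname{dist}(W)^2,\,1/m\}.$$

*(b) If the sources are balanced of order $d$, then $\operatorname{dist}(H)^2\ge m$, but*

$$M(H)\lesssim\sum_{i\ne j}\|C_{ij}(H)\|^2\lesssim m^{3-d}.$$

**Proof** (a) The first inequality follows from (2)–(4). For the second, take $d=4$ and let $\rho_i=\sum_kp_k^3(1-p_k)$. We claim that each row satisfies

$$\alpha_i^2\gtrsim\rho_i\qquad\text{or}\qquad\Big|\sum_{j\ne i}c_{22}^{ij}\Big|\gtrsim1.\tag{8}$$

Let $\eta>0$ be a small constant. If some $p_k\ge1-\eta$, then $|q_k-q_l|\ge\gamma/2$ for all $l\ne k$. In that case (6) gives $\alpha_i^2\gtrsim1-p_k\ge\rho_i/2$.

Suppose instead that all $p_k<1-\eta$, and let $\eta'>0$ be another small constant. If $\alpha_i>\eta'|\bar q|$, then

$$\alpha_i^2\gtrsim\alpha_i^2+\bar q^2=\sum_kp_kq_k^2\gtrsim\rho_i.$$

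If $\alpha_i\le\eta'|\bar q|$, then $\bar q\ne0$. By Chebyshev's inequality, the indices at which $\gamma_{4,k}$ and $\bar q$ have opposite signs carry $p$-mass at most $\eta'^2$. The first sum in (7) therefore has modulus at least $\gamma\eta(1-\eta'^2)-C\eta'^2\gtrsim1$. This proves (8).

If some row satisfies the second alternative, then Lemma 1(iii) and (7) give $\sum_{j\neq i}\beta_{ij}\gtrsim1$. Hence $F^2\gtrsim1/m$, as required.

Otherwise every row satisfies the first alternative. By Cauchy–Schwarz,

$$\sum_{i\ne j}\ell_{ij}^2\lesssim\sum_{i\ne j}\Big(\sum_k|W_{ik}|^5|W_{jk}|\Big)^2\le\sum_{i\ne j}\sum_kW_{ik}^6W_{jk}^2=\sum_i\rho_i.$$

Lemma 1(ii) now gives $\sum\rho_i\lesssim\sum\Gamma_{ij}^2\lesssim\delta^2\sum\rho_i+C(\delta)^2F^2$. Taking $\delta$ small, we obtain $F^2\gtrsim\sum\rho_i$.

It remains to bound $\sum\rho_i$ from below. Match row $i$ with column $k$ when $W_{ik}^2\ge2/3$. Let $t$ be the sum of $1-W_{ik}^2$ over matched pairs, so that $t\lesssim\sum\rho_i$. If all rows are matched, then $\operatorname{dist}(W)^2\le2t$ and we are done. We are also done if $t>1/2$.

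In the remaining case there are $n\ge1$ unmatched rows. Each has $p$-mass at least $1-t\ge1/2$ on the $n$ unmatched columns, and hence has $\rho_i\ge1/(24n^2)$. Thus $\sum\rho_i\ge1/(24m)$.

(b) We have $\operatorname{dist}(H)^2=2m-2\sqrt m\ge m$. Only cumulants of order $p+q=d$ contribute to $\Gamma_{ij}$. If $p$ and $q$ are even, then $c_{pq}^{ij}=m^{-d/2}\sum_k\gamma_{d,k}=0$. If they are odd, then

$$c^{ij}_{pq}=m^{1-d/2}\big(H\operatorname{diag}(\gamma_{d,k})H^T\big)_{ij},$$

and the squares of these numbers sum to at most $\gamma^2m^{3-d}$. Since $\ell_{ij}=2^dm^{-d/2}$, Lemma 1(i) completes the proof. ■

The next lemma controls the rows that are close to a source, whatever the other rows may be.

**Lemma 2** *For balanced sources and orthogonal $W$, we have $\sum_{i:\,W_{ii}^2\ge2/3}(1-W_{ii}^2)\lesssim F(W)^2$.*

**Proof** For such a row, $|q_i|-|q_k|\gtrsim1$ for $k\neq i$, because the $|\gamma_{d,k}|$ are all equal. By (6), $\alpha_i^2\gtrsim1-W_{ii}^2$. By (7), $\sum_{j\ne i}\ell_{ij}^2\lesssim1-W_{ii}^2$. Lemma 1(ii) with small $\delta$ gives $\sum_{j\ne i}\beta_{ij}^2\gtrsim1-W_{ii}^2$. ■

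## 4 Upper bound

From now on, let $\varepsilon=m\sqrt{(\log N)/N}$.

**Lemma 3** *Suppose that $\varepsilon\to0$. With high probability, $\|\hat\Sigma^{-1/2}-I\|\le\varepsilon$, and for all $V,W$ as in (1),*

$$\|\hat{\mathcal C}(V)-\mathcal C(W)\|\lesssim\varepsilon,\qquad F(W)\lesssim\hat M(V)^{1/2}+\varepsilon.$$

**Proof** Both $\|\hat\Sigma-I\|$ and $\|P_Nxx^T-I\|$ have expectation $O(m/\sqrt N)$. This gives the first claim, and lets us assume that $\|P_Nxx^T\|_{op}\le2$.

Fix a deterministic $V$ with $\|V\|_{op}\le2$, and let $Z=\|\hat{\mathcal C}(V)-\mathcal C(V)\|$. Since $|U_V|^2=m$, we have $EZ\lesssim m/\sqrt N$.

Write $\hat{\mathcal C}=YY^*$, where $Y$ is the centered feature matrix divided by $\sqrt N$. As a function of the $mN$ source values, $Y$ is $O(N^{-1/2})$-Lipschitz in Hilbert–Schmidt norm. At a sample where $Z\le1$, (4) gives $\|Y\|_{op}\lesssim1$. For any other sample we then have

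$$|Z-Z'|\lesssim\|Y-Y'\|+\|Y-Y'\|^2.$$

It follows that $\min(Z,1)$ is $O(N^{-1/2})$-Lipschitz. It therefore exceeds its mean by $t$ with probability at most $e^{-cNt^2}$.

Apply this with $t=C\varepsilon$ on an $N^{-2}$-net of the ball $\|V\|_{op}\le2$. Such a net needs at most $(5N^2)^{m^2}$ points, and $Z$ is $O(m)$-Lipschitz in $V$ for the operator norm. Hence $\sup_VZ\lesssim\varepsilon$ with high probability. Together with (4), this proves the second claim.

On sets of bounded operator norm, $F$ is a Lipschitz function of $\mathcal C$. Thus $F(W)\le\hat F(V)+O(\varepsilon)$, and the last claim follows from (2) and (3). ■

**Theorem 2** *Fix $\sigma,\kappa_0,L,\gamma>0$. There is a constant $C$ such that, if the sources have laws in $\mathcal P_L$ with $|\gamma_{4,k}|\ge\gamma$, and $N\ge Cm^3\log m$, then with high probability every global minimizer satisfies*

$$\operatorname{dist}(\hat V)^2\le C\,\frac{m^2\log N}{N}.$$

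*In particular, it recovers all sources.*

**Proof** The off-diagonal blocks of $\mathcal C(I)$ vanish. By Lemma 3, $\hat M(\hat V)\le\hat M(\hat\Sigma^{-1/2})\lesssim\varepsilon^2$. The orthogonal factor $\hat W$ of $\hat V$ therefore satisfies $F(\hat W)\lesssim\varepsilon$. Theorem 1(a) gives

$$\min\{\operatorname{dist}(\hat W)^2,1/m\}\lesssim\varepsilon^2.$$

For large $m$ we have $\varepsilon^2\le4/(Cm)$. If $C$ is large, the minimum must therefore be its first term. Finally, $\|\hat V-\hat W\|\le\varepsilon$. ■

## 5 Lower bound

**Theorem 3** *Consider either of the following settings.*

*(a) $d=4$, $\sigma=1/2$, $\kappa_0=10^{-3}$ and $\theta=9/10$.*

*(b) The even integer $d\ge4$, the width $\sigma>0$ and the fraction $\theta\in(0,1)$ are arbitrary, and $\kappa_0>0$ is fixed below a threshold depending on them.*

*There are finite Gaussian mixtures $P_\pm$, independent of $m$ and defining balanced sources of order $d$, and a constant $c>0$, with the following property. If $m\to\infty$ through powers of two and*

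$$m^2\log^4m\le N\le c\,m^{d-1},$$

*then with high probability every global minimizer of $\hat M$ recovers at most $\theta m$ sources.*

### 5.1 The sources

We perturb Gauss–Hermite quadrature. Let $n=d/2$ and $|\eta|<1$. Let $J_\eta$ be the symmetric tridiagonal matrix of size $n+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1},\sqrt{n+\eta}$. Let $Q_\eta$ be distributed according to its spectral measure at the first basis vector.

The moments of $Q_\eta$ are weighted counts of closed paths. The Gaussian moments are the same counts for the infinite matrix with entries $\sqrt1,\sqrt2,\dots$. Only one closed path of length at most $d$ uses the last edge of $J_\eta$. Hence $Q_\eta$ is symmetric, has Gaussian moments below order $d$, and has $d$th cumulant $(n-1)!\,\eta$.

For $0<s<1$ and an independent standard Gaussian $Z$, let $P_\eta$ be the law of

$$\sqrt{1-s^2}\,Q_\eta+sZ.$$

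A compactly supported law on $\mathbb R$ convolved with a Gaussian satisfies a log-Sobolev inequality (Zimmermann, 2013). Thus, for $\eta>0$, the laws $P_\pm=P_{\pm\eta}$ define balanced sources.

For a variable $x$ with law $P$, let $C_P$ be the covariance operator of $\Phi(x)$, and put

$$a_P=g(C_P)\,E\Phi'(x),\qquad b_P=g(C_P)\,E[x\Phi(x)].$$

Two numbers will bound the noise floors. With $G$ the standard Gaussian law, they are

$$D=\operatorname{tr}\big(C_G^2(C_G+\kappa_0)^{-2}\big),\qquad\Upsilon=|a_{P_0}|\,|b_{P_0}|/\sqrt2.$$

Narrow mixture components make $\Upsilon$ large. The following lemma is proved in Appendix C.

**Lemma 4** *In both settings of Theorem 3, $s$ can be chosen so that $D<\theta(\Upsilon-1)$.*

### 5.2 A local expansion

Let $W_0$ be either $I$ or $H$, let $z=W_0x$, and put

$$\xi_i=g(C_{ii}(W_0))\big(\Phi(z_i)-E\Phi(z_i)\big).$$

Note that $\operatorname{cov}\xi_i\preceq I$. If $W_0=I$, let $a_i,b_i$ be the vectors $a_P,b_P$ for the law of $x_i$. If $W_0=H$, let $a_i=b_i=g(C_{ii}(H))E\Phi'(Z)$.

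Consider matrices $V=(I+\Theta)W_0$ of the form (1), and index sets $S$, such that the rows $\Theta_i$ of $\Theta$ satisfy

$$\sum_{i\in S}|\Theta_i|^2\lesssim\varepsilon^2.\tag{9}$$

Write $X_{ij}\approx X'_{ij}$ if $\sum_{i\ne j\in S}\|X_{ij}-X'_{ij}\|^2=o_P(m^2/N)$, uniformly over such $V$ and $S$. The next lemma is proved in Appendix B.

**Lemma 5** *For balanced sources and $m^2\log^4m\le N\le m^{d-1}$,*

$$\hat B_{ij}(V)\approx P_N[\xi_i\otimes\xi_j]+\Theta_{ij}\,a_i\otimes b_j+\Theta_{ji}\,b_i\otimes a_j,\qquad\Theta_{ij}+\Theta_{ji}\approx-P_N[z_iz_j].$$

The second relation says that no rotation can remove the whitening error. In fixed dimension this observation is due to Cardoso (1994).

### 5.3 Proof of Theorem 3

Choose $s$ by Lemma 4. The constants $\eta>0$ and $c\le1$ are chosen at the end.

*The contrast at the Hadamard matrix.* Let $V_H=H\hat\Sigma^{-1/2}$. By Lemma 3, it satisfies (9) with $W_0=H$ and $S=\{1,\dots,m\}$. Lemma 5 gives $\hat B_{ij}(V_H)\approx P_NX_{ij}$, where

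$$X_{ij}=\xi_i\otimes\xi_j-z_iz_j\,b_i\otimes b_j.$$

We have $EX_{ij}=B_{ij}(H)$, so $\sum\|EX_{ij}\|^2\lesssim m^{3-d}\le cm^2/N$ by Theorem 1(b).

By the central limit theorem, any four distinct coordinates of $z$ converge to independent standard Gaussians, uniformly in the choice of coordinates. Their moments are bounded, and $C_{ii}(H)\to C_G$. Since $E\Phi'(Z)=E[Z\Phi(Z)]$, it follows that

$$E\|X_{ij}\|^2\to D^2-|b_G|^4\le D^2.$$

Likewise, $\|\operatorname{cov}(X_{ij},X_{kl})\|\to0$ for distinct $i,j,k,l$.

Put $Y_{ij}=N\|P_NX_{ij}-EX_{ij}\|^2$, so that $EY_{ij}\le D^2+o(1)$. Expanding the squares gives

$$\operatorname{cov}(Y_{ij},Y_{kl})=2\|\operatorname{cov}(X_{ij},X_{kl})\|^2+O(1/N).$$

This is bounded for all indices and tends to zero for distinct ones. Chebyshev's inequality yields $\sum Y_{ij}\le(D^2+o_P(1))m^2$, and therefore

$$\|\hat B(V_H)\|\le\big(D+C\sqrt c+o_P(1)\big)\frac m{\sqrt N}.\tag{10}$$

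Since $\hat M(\hat V)\le\hat M(V_H)$, and the latter tends to zero in probability, (2) shows that (10) also holds for every minimizer $\hat V$.

*Localization.* Let $S$ be the set of sources recovered by $\hat V$. The contrast is invariant under permutations and sign changes of the outputs. We may therefore assume that $\hat W_{ii}\ge\sqrt{2/3}$ for $i\in S$. Lemma 3 gives $F(\hat W)\lesssim\varepsilon$. By Lemma 2, $\hat V$ and $S$ then satisfy (9) with $W_0=I$.

*The contrast on the recovered sources.* Consider the line through the tensors $a_i\otimes b_j$ and $b_i\otimes a_j$. Write its point nearest the origin as $\Upsilon_{ij}T_{ij}$, with $\Upsilon_{ij}\geq 0$ and $\|T_{ij}\|=1$.

For the law $P_0$, the vectors $a$ and $b$ are not parallel. Indeed, $g(C_{P_0})$ is injective. Parallel vectors would thus give $Ef'(x)=\lambda E[xf(x)]$ for some $\lambda$ and all $f\in\mathcal F$. The characteristic function would then solve $\lambda\varphi'(u)=-u\varphi(u)$, making $P_0$ Gaussian, which it is not.

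The line therefore varies continuously near $\eta=0$. As $\eta\to0$,

$$\Upsilon_*:=\min_{i\ne j}\Upsilon_{ij}\ \longrightarrow\ \tfrac12\|a\otimes b+b\otimes a\|\ \ge\ \Upsilon>1.\tag{11}$$

The minimum involves only the two source laws, so it does not depend on $m$.

Both tensors have inner product $\Upsilon_{ij}$ with $T_{ij}$. Taking this inner product in Lemma 5 eliminates the unknown rotation:

$$\langle T_{ij},\hat B_{ij}(\hat V)\rangle\approx P_Nh_{ij},\qquad h_{ij}=\langle T_{ij},\xi_i\otimes\xi_j\rangle-\Upsilon_{ij}x_ix_j.$$

The first term of $h_{ij}$ has variance at most one, so $Eh_{ij}^2\ge(\Upsilon_*-1)^2$. Also, $h_{ij}=h_{ji}$, and it has mean zero in each of $x_i$ and $x_j$ separately.

Because $S$ depends on the data, we need a law of large numbers that is uniform over subsets. Let $\Xi$ be the symmetric matrix with zero diagonal and entries $\Xi_{ij}=N(P_Nh_{ij})^2-Eh_{ij}^2$. These entries have bounded moments of every order.

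For distinct $i,j,k,l$, the variables $h_{ij},h_{jk},h_{kl},h_{li}$ are uncorrelated. The central limit theorem then gives $E[\Xi_{ij}\Xi_{jk}\Xi_{kl}\Xi_{li}]\to0$. The convergence is uniform, since only finitely many joint laws occur. Hence $E\operatorname{tr}\Xi^4=o(m^4)$, and

$$\sup_S\Big|\sum_{i,j\in S}\Xi_{ij}\Big|\le m\|\Xi\|_{op}=o_P(m^2).$$

It follows that

$$\|\hat B(\hat V)\|\ge\Big((\Upsilon_*-1)\frac{|S|}m-o_P(1)\Big)\frac m{\sqrt N}.$$

Comparison with (10) gives

$$\frac{|S|}{m}\le\frac{D+C\sqrt c}{\Upsilon_*-1}+o_P(1).$$

By Lemma 4 and (11), we can fix first $\eta$ and then $c$ so that the fraction on the right is less than $\theta$. ■

## 6 Conclusions

With the recommended parameters, the worst-case sample complexity of KernelICA-KGV is $m^3$ up to one logarithm. This holds over sources in $\mathcal P_L$ with kurtosis at least $\gamma$ in modulus, once $L$ is large enough and $\gamma$ small enough to include our example. The lower bound concerns global minimizers, so better optimization of the same contrast cannot remove it.

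Within this class, the loss of a constant fraction of the sources at such sample sizes requires kurtoses of both signs. If all signs agree, then (7) and Lemma 1(iii) show that each row with $\max_kW_{ik}^2\le4/5$ contributes at least $c/m$ to $F^2$. Since $F(\hat W)\lesssim\varepsilon$, all but $o(m)$ sources are recovered as soon as $N/(m^2\log m)\to\infty$.

Two related results concern different obstacles. Bi et al. (2026) study the decay of the kurtosis of a single diffuse mixture, and note that kurtoses of opposite signs can cancel. Ricci et al. (2025) show that one FastICA step from a random start needs order $m^4$ samples in a model with one non-Gaussian direction. Neither describes the minimizers of a dependence contrast.

Our results are asymptotic in $m$ and concern the exact contrast, without low-rank approximation. The hard sources are sharply multimodal and are chosen for the given kernel parameters, so there is no conflict with the accuracy observed for small $m$.

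Several questions remain. We do not know whether the logarithm in Theorem 2 is needed, or whether Theorem 3 holds for every $\kappa_0$. Our lower bound uses the whitening step, and it does not cover variants that omit it. Nor does it cover the contrast based on the first kernel canonical correlation.

## A Dependence between two mixtures

We prove Lemma 1, dropping the indices $i,j$. Let $u,v$ be the two rows, and put $X=u^Tx$ and $Y=v^Tx$. Let $\varphi_k,\varphi_X,\varphi_Y$ be the characteristic functions of $x_k,X,Y$, and let $\varphi_{XY}$ be the joint one. In this appendix,

$$a_k=su_k,\qquad b_k=tv_k,\qquad r=|s|+|t|,\qquad R=1+r.$$

On $[-1,1]$, the characteristic function of a law in $\mathcal P_L$ is within $1/2$ of one. Thus $\psi_k=\log\varphi_k$ has bounded derivatives there. We also use the fact that, for $|z_k|\le1$ and $\sum|\zeta_k|\lesssim1$,

$$\prod_k(z_k+\zeta_k)=\prod_kz_k+\sum_k\zeta_k\prod_{l\ne k}z_l+O\Big(\big(\textstyle\sum_k|\zeta_k|\big)^2\Big).\tag{12}$$

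### A.1 Two bounds on characteristic functions

We claim that, for some continuous functions $A_1,A_2$ of at most quadratic growth,

$$|\Delta(s,t)|\lesssim R^{d+2}(\Gamma+\ell),\tag{13}$$

$$|\Delta(s,t)-t\varphi_Y(t)A_1(s)-s\varphi_X(s)A_2(t)|\lesssim R^8\omega.\tag{14}$$

Part (i) of the lemma follows from (13) by integration against $\nu\otimes\nu$.

*Proof of (13).* We may assume that $R^{d+2}(\Gamma+\ell)\le1$. Let $\Lambda_k(a,b)$ be the Taylor polynomial of degree $d+1$ of $\psi_k(a+b)-\psi_k(a)-\psi_k(b)$. Then

$$\Lambda:=\sum_k\Lambda_k(a_k,b_k)=\sum_{\substack{p,q\ge1\\p+q\le d+1}}c_{pq}\frac{(is)^p(it)^q}{p!\,q!},\qquad|\Lambda|\le R^{d+2}\Gamma.$$

Put $e_k=|a_kb_k|(|a_k|+|b_k|)^d$, so that $\sum e_k\le R^{d+2}\ell\le 1$. We have

$$\varphi_k(a_k+b_k)e^{-\Lambda_k}=\varphi_k(a_k)\varphi_k(b_k)+O(e_k).$$

If $|a_k|+|b_k|\le1$, this follows by expanding $\psi_k''$ in the identity

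$$\psi_k(a+b)-\psi_k(a)-\psi_k(b)=\int_0^a\!\!\int_0^b\psi_k''(a'+b')\,db'\,da'.\tag{15}$$

Otherwise it follows from $|\Lambda_k|\lesssim e_k$ and from the covariance bound $|\varphi_k(a+b)-\varphi_k(a)\varphi_k(b)|\le|ab|$. By (12), $\varphi_{XY}e^{-\Lambda}=\varphi_X\varphi_Y+O(R^{d+2}\ell)$, which gives (13).

*Proof of (14).* Let $n_k(a)=\varphi_k'(a)+a\varphi_k(a)$, which is $O(a^2)$. Define

$$A_1(s)=\sum_kv_k\,n_k(a_k)\prod_{l\ne k}\varphi_l(a_l),$$

and define $A_2$ symmetrically. Since $|A_1(s)|\lesssim s^2\sqrt\omega$, and similarly for $A_2$, the claim is immediate if $R^8\omega>1$.

Otherwise $|a_kb_k|\le1$ for all $k$. The function $\zeta_k(a,b)=\varphi_k(a+b)e^{ab}-\varphi_k(a)\varphi_k(b)$ agrees with $b\,n_k(a)+a\,n_k(b)$ to first order on both axes. Bounding $\partial_a^2\partial_b^2\zeta_k$ gives

$$\zeta_k(a_k,b_k)=b_kn_k(a_k)+a_kn_k(b_k)+O(R^8u_k^2v_k^2).$$

In particular, $\sum|\zeta_k|\lesssim R^4\sqrt\omega\le1$.

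Since $\sum a_kb_k=0$, we have $\varphi_{XY}=\prod_k(\varphi_k(a_k)\varphi_k(b_k)+\zeta_k)$, and we apply (12). In the term containing $b_kn_k(a_k)$, replace $\prod_{l\ne k}\varphi_l(b_l)$ by $\varphi_Y(t)$. This costs $O(a_k^2b_k^2)$. Treating the symmetric term in the same way gives (14).

Let $\mathcal A$ be the space of functions $f(y)=\int\hat f(s)e^{isy}ds$ with finite norm $|f|_{\mathcal A}=\int|\hat f(s)|(1+|s|)^{d+4}ds$. Extend covariances bilinearly to complex functions. Then

$$\operatorname{cov}(f_1(X),f_2(Y))=\iint\hat f_1(s)\hat f_2(t)\Delta(s,t)\,ds\,dt,\qquad Ef_1'(X)=i\int s\hat f_1(s)\varphi_X(s)\,ds.$$

Thus (13) and (14) give

$$|\operatorname{cov}(f_1(X),f_2(Y))|\lesssim|f_1|_{\mathcal A}|f_2|_{\mathcal A}\times\begin{cases}\Gamma+\ell&\text{always},\\ \omega&\text{if }Ef_1'(X)=Ef_2'(Y)=0.\end{cases}\tag{16}$$

### A.2 Approximation of test functions

**Lemma 6** *Let $\mathcal K\subset\mathcal A$ be compact and let $\delta>0$. For all $P\in\mathcal P_L$ and $f\in\mathcal K$, there is an $h$ in the complexification of $\mathcal F$ such that*

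$$|h|\le C(\mathcal K,\delta),\qquad|C_Ph-f|_{\mathcal A}\le\delta,\qquad E_P(C_Ph)'=E_Pf'.$$

**Proof** The transform of $C_Ph$ is $\nu(s)\operatorname{cov}_P(h(x),e^{-isx})$. Hence $C_Ph\in\mathcal A$, and for fixed $h$ it depends continuously on $P$.

The range of $C_P$ is dense in $\mathcal A$. To see this, represent a functional annihilating the range by a function $w(s)$ of polynomial growth. The function $h_w(x)=\int w(s)\nu(s)e^{-isx}ds$ belongs to the complexification of $\mathcal F$ and is uncorrelated with every $h$. Taking $h=\overline{h_w}$ shows that $h_w$ is constant on the support of $P$, which is an interval. But $h_w$ is analytic and vanishes at infinity. So $h_w=0$ and $w=0$.

Compactness of $\mathcal P_L\times\mathcal K$ now gives the first two properties. For the third, the function $f_0(y)=ye^{-y^2/12}$ satisfies $E_Pf_0'\ge3/4$ for all $P$. Approximating it within $1/4$ gives a uniformly bounded $h_0$ with $|E_P(C_Ph_0)'|\ge1/2$. Add to $h$ the appropriate $O(\delta)$ multiple of $h_0$, and rescale $\delta$. ■

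### A.3 Extracting the cumulants

The remaining argument follows the pattern of Ehrling's interpolation lemma. For $r\le1$, write $\varphi_{XY}=\varphi_X\varphi_Ye^\Psi$, where $\Psi$ is the sum over $k$ of (15) evaluated at $(a_k,b_k)$. For fixed bounded functions $\chi,\tilde\chi$ supported in $[-1/2,1/2]$, let

$$J=\iint\chi(s)\tilde\chi(t)(e^\Psi-1)\,ds\,dt.$$

This equals $\operatorname{cov}(f_1(X),f_2(Y))$ for $\hat f_1=\chi/\varphi_X$ and $\hat f_2=\tilde\chi/\varphi_Y$. As the marginal laws vary in $\mathcal P_L$, these functions range over a compact subset of $\mathcal A$.

Replace them by the approximations $C_{ii}h_1$ and $C_{jj}h_2$ from Lemma 6. The covariance of the approximations has modulus at most $\beta|h_1||h_2|$, and (16) bounds the errors. Hence, for every $\delta'>0$,

$$|J|\le\delta'(\Gamma+\ell)+C(\chi,\tilde\chi,\delta')\beta.\tag{17}$$

If $\chi$ and $\tilde\chi$ are even, then $Ef_1'(X)=Ef_2'(Y)=0$. In that case (17) holds with $\omega$ in place of $\Gamma+\ell$.

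*Part (ii).* By (15), $\Psi=\Lambda+O(\ell r^{d+2})$. If $\Pi$ is the Taylor polynomial of degree $d+1$ of $e^\Lambda-1$, then

$$e^\Psi-1=\Pi+O\big((\Gamma+\ell)r^{d+2}\big).$$

The coefficients of $\Pi$ are bounded, and $\Lambda$ is the Taylor polynomial of $\log(1+\Pi)$. Therefore $\Gamma\lesssim\max|\Pi_{pq}|$.

Choose $\chi_p$ with $\int\chi_p(s)s^q\,ds=\mathbf 1_{p=q}$ for $0\le p,q\le d+1$. For $0<\varrho\le1$, use $\varrho^{-p-1}\chi_p(s/\varrho)$ and $\varrho^{-q-1}\chi_q(t/\varrho)$ as test functions. For $p+q\le d+1$ this gives $J=\Pi_{pq}+O(\varrho(\Gamma+\ell))$. By (17),

$$\Gamma\lesssim(\varrho+\delta')(\Gamma+\ell)+C(\varrho,\delta')\beta.$$

Taking $\varrho$ and $\delta'$ small proves (ii).

*Part (iii).* By (15) and $u^Tv=0$, we have $|\Psi|\lesssim r^3\sqrt\omega$. Thus $e^\Psi-1=\Psi+O(\omega r^6)$.

The part of (15) that is even in both $a$ and $b$ equals one quarter of the iterated central second difference of $\psi_k$ at zero, with steps $a$ and $b$. It is therefore $\frac14a^2b^2(\gamma_{4,k}+O(|a|+|b|))$. Summing over $k$, the corresponding part of $e^\Psi-1$ is $\frac14c_{22}s^2t^2+O(\omega r^5)$.

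With $\chi=\tilde\chi=\frac32\varrho^{-3}\mathbf 1_{[-\varrho,\varrho]}$, we obtain $J=c_{22}/4+O(\varrho\omega)$. The even case of (17), with $\varrho$ and $\delta'$ small, proves (iii). ■

## B The local expansion

We prove Lemma 5. In the stated range, $\log N\asymp\log m$ and $\varepsilon\log N\to0$. Any error whose squared norms sum to $O(\varepsilon^3)$ is therefore negligible. All block operators below are restricted to $S\times S$.

### B.1 Whitening

Let $\hat\Sigma_z=W_0\hat\Sigma W_0^T$. Expand the identity $(I+\Theta)\hat\Sigma_z(I+\Theta)^T=I$, using (9) and $\|\hat\Sigma_z-I\|\lesssim\varepsilon$. The $S\times S$ block of $\Theta+\Theta^T+\hat\Sigma_z-I$ then has norm $O(\varepsilon^2)$. The sample mean contributes $O_P(m/N)$ to $\hat\Sigma_z$. This proves the second relation of the lemma.

### B.2 Sampling error

Let $\varphi$ be the characteristic function of $x$, let $\hat\varphi$ be its empirical version, and put $\zeta=\hat\varphi-\varphi$. With high probability,

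$$|\zeta(w)|+|\nabla\zeta(w)|\lesssim(1+|w|)\sqrt{m\log N/N}\qquad\text{for all }w\in\mathbb R^m.\tag{18}$$

Indeed, $\zeta(w)$ and its directional derivatives are averages of centered variables with uniformly Gaussian tail bounds. Take a union bound over an $N^{-2}$-net of $\{|w|\le N\}$ and a $1/2$-net of directions, which involves $e^{O(m\log N)}$ pairs. On the event $\|P_Nxx^T\|_{op}\le2$, the function $\zeta$ and its first two derivatives are bounded. This handles the points off the net and those with $|w|>N$.

Now

$$\hat\Delta_{ij}-\Delta_{ij}=\zeta(sv_i+tv_j)-\zeta(sv_i)\hat\varphi(tv_j)-\varphi(sv_i)\zeta(tv_j).$$

By (18), passing from $W_0$ to $V$ changes $\hat C_{ij}-C_{ij}$ by $O\big((|\Theta_i|+|\Theta_j|)\sqrt{m\log N/N}\big)$. The squares of these errors sum to $O(\varepsilon^4)$.

Write $\bar\Phi_i=\Phi(z_i)-E\Phi(z_i)$. Centering at the true mean instead of the sample mean changes $\hat{\mathcal C}(W_0)$ by $O_P(m/N)$. Hence

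$$\hat C_{ij}(V)\approx P_N[\bar\Phi_i\otimes\bar\Phi_j]+C_{ij}(V)-C_{ij}(W_0).\tag{19}$$

### B.3 Population term

On the coordinates in $S$, write $U_V=U_{W_0}+U_1+U_2$, where $(U_1)_i=\Phi'(z_i)\,\Theta_i^Tz$. Then $E|U_1|^2\lesssim\varepsilon^2$ and $E|U_2|^2\lesssim\sum_{i\in S}|\Theta_i|^4\lesssim\varepsilon^4$. By (4) and (5), $\mathcal C(V)-\mathcal C(W_0)$ differs by $O(\varepsilon^2)$ from its linear part,

$$\operatorname{cov}(U_1,U_{W_0})+\operatorname{cov}(U_{W_0},U_1).$$

If the $z_k$ are independent, the $(i,j)$ block of this linear part is

$$\Theta_{ij}\,E\Phi'(z_i)\otimes E[z_j\Phi(z_j)]+\Theta_{ji}\,E[z_i\Phi(z_i)]\otimes E\Phi'(z_j).\tag{20}$$

This covers $W_0=I$.

For $W_0=H$, we compare with Gaussian sources, for which (20) again applies. The linear part of $\Delta_{ij}(s,t)$ involves $\varphi$ and $\nabla\varphi$ only at points $w$ with $\max_k|w_k|\le R/\sqrt m$, where $R=1+|s|+|t|$. By symmetry of the sources, $\varphi_k(a)=e^{-a^2/2}+O(a^4)$ and $\varphi_k'(a)=-a+O(|a|^3)$. At those points, therefore,

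$$\big|\varphi(w)-e^{-|w|^2/2}\big|+\big|\nabla\varphi(w)+we^{-|w|^2/2}\big|\lesssim R^5/m.$$

The linear part thus differs from the Gaussian value of (20) by $O((|\Theta_i|+|\Theta_j|)/m)$. The squares sum to $O(\varepsilon^2/m)$, which is $o(m^2/N)$.

### B.4 Normalization

By Lemma 3, (4) and (9), we have $\|\hat{\mathcal C}(V)-\mathcal C(W_0)\|\lesssim\varepsilon$ on $S\times S$. The off-diagonal part of $\mathcal C(W_0)$ vanishes if $W_0=I$. If $W_0=H$, it has norm $O(\varepsilon)$ by Theorem 1(b) and $N\le m^{d-1}$. Hence $\sum_{i\ne j\in S}\|\hat C_{ij}(V)\|^2\lesssim\varepsilon^2$.

The operator square root is Hölder continuous with exponent $1/2$, so

$$\|g(\hat C_{ii}(V))-g(C_{ii}(W_0))\|_{op}\lesssim\sqrt\varepsilon.$$

Replacing the empirical normalizations in $\hat B_{ij}(V)$ by the population ones therefore causes a total squared error of $O(\varepsilon^3)$. Substituting (19) and (20) completes the proof. ■

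## C Comparison of the noise floors

We prove Lemma 4. Here $Q=Q_0$, $x=\sqrt{1-s^2}\,Q+sZ$, $a=a_{P_0}$ and $b=b_{P_0}$.

### C.1 Two general bounds

Under the standard Gaussian law, the uncentered kernel operator has eigenvalues $(1-\vartheta)\vartheta^k$ for $k\ge0$, where $\vartheta=1+\sigma^2/2-\sigma\sqrt{1+\sigma^2/4}$ (Rasmussen and Williams, 2006, Section 4.3.1). Centering can only decrease them. With $\lambda=(1-\vartheta)/\kappa_0$, comparison with an integral gives

$$D\le1+\frac{\log(1+\lambda)-\lambda/(1+\lambda)}{\log(1/\vartheta)}.\tag{21}$$

Next, let $q$ be a centered random variable defined jointly with $x$, and put $h=E[q\Phi(x)]$. Writing $\operatorname{sd}$ for standard deviation, we have

$$|a|\ge\frac{|Eh'(x)|}{\operatorname{sd}h(x)+\kappa_0\operatorname{sd}q},\qquad|b|\ge\frac{|E[xh(x)]|}{\operatorname{sd}h(x)+\kappa_0\operatorname{sd}q}.\tag{22}$$

To see this, take the polar decomposition of the map $f\mapsto f(x)-Ef(x)$ from $\mathcal F$ to $L^2$. It gives $h=C_{P_0}^{1/2}e$ for some $e$ with $|e|\le\operatorname{sd}q$. Thus $h=g(C_{P_0})(C_{P_0}+\kappa_0)e$, and $|(C_{P_0}+\kappa_0)e|\le\operatorname{sd}h(x)+\kappa_0\operatorname{sd}q$. Cauchy–Schwarz gives (22).

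### C.2 The recommended parameters

For $\sigma=1/2$, we have $\vartheta=(9-\sqrt{17})/8$. With $\kappa_0=10^{-3}$, (21) gives $D\le11.1$.

For $d=4$, the variable $Q$ equals $0$ with probability $2/3$, and $\pm\sqrt3$ with probability $1/6$ each. Take $s=1/50$, and put $\tau^2=\sigma^2+s^2=0.2504$.

*The vector $a$.* Take $q=Z\mathbf 1_{Q=0}$. A Gaussian integral gives $h=c_0f$, where

$$f(y)=ye^{-y^2/2\tau^2},\qquad c_0=\tfrac23s\sigma\tau^{-3}>0.0532.$$

Given $Q=0$, we have $Ef'(x)\ge1-3s^2/(2\tau^2)>0.997$ and $Ef(x)^2\le s^2$.

Given $Q\ne0$, we have $|x|\ge1.6$ except with probability less than $10^{-9}$. On that range, $|f'|<0.056$ and $|f|<0.0097$. Both functions are bounded by one everywhere.

Altogether, $Ef'(x)\ge0.64$ and $Ef(x)^2\le0.0003$. By (22),

$$|a|\ge\frac{0.64}{\sqrt{0.0003}+10^{-3}\sqrt{2/3}/0.0532}>19.5.$$

*The vector $b$.* Take $q=Q$. Then $h=c_1f$, where $c_1=\sqrt3\sigma/(6\tau)>0.288$ and now

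$$f(y)=e^{-(y-y_0)^2/2\tau^2}-e^{-(y+y_0)^2/2\tau^2},\qquad y_0=\sqrt{3(1-s^2)}.$$

We have $yf(y)\ge0$ everywhere. Given $Q\ne0$,

$$E[xf(x)]\ge y_0\big(1-s^2/(2\tau^2)\big)-10^{-8}>1.73.$$

So $E[xf(x)]\ge0.576$ overall. Also $|f(y)|\le\min\{1,3|y|\}$, which gives $Ef(x)^2\le1/3+6s^2<0.58^2$. By (22), $|b|\ge0.576/(0.58+0.0035)>0.98$.

Consequently $\Upsilon>13.5$, and $D\le11.1<0.9\,(\Upsilon-1)$.

### C.3 Small regularization

Fix $d$ and $\sigma$, take $s=\sqrt{\kappa_0}$, and let $\kappa_0\to0$. In this subsection, constants do not depend on $\kappa_0$. By (21), $D=O(\log(1/\kappa_0))$.

Let $f$ be the component of $E\Phi'(Q)$ orthogonal to all differences $\Phi(y)-\Phi(y')$, where $y,y'$ are atoms of $Q$. Then $f$ is constant on the atoms, and

$$f=E\Phi'(Q)-E[w(Q)\Phi(Q)]$$

for some function $w$ with $Ew(Q)=0$. The space $\mathcal F$ contains a polynomial multiple of $e^{-y^2/2\sigma^2}$ that has value zero and derivative one at every atom. Hence $f\ne0$.

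Take $q=Z-sw(Q)$. Gaussian integration by parts gives $E[Z\Phi(x)]=sE\Phi'(x)$, so $h=s(f+O(s))$ in $\mathcal F$. It follows that

$$Eh'(x)=s\big(|f|^2+O(s)\big),\qquad\operatorname{sd}h(x)=O(s^2).$$

By (22), $|a|\gtrsim1/s$.

Taking $q=x$ in (22) gives $|b|\ge|E[x\Phi(x)]|^2/(1+\kappa_0)$. The right side tends to $|E[Q\Phi(Q)]|^2>0$. Thus $\Upsilon\gtrsim\kappa_0^{-1/2}$, and

$$\frac D{\Upsilon-1}=O\big(\sqrt{\kappa_0}\,\log(1/\kappa_0)\big).$$

This is less than $\theta$ for all sufficiently small $\kappa_0$. ■
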